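# When can random proximal coordinate descent be accelerated on nonseparable convex composite problems?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chorobura, Glineur and Necoara bounded the error of the coordinate method APPROX on $f+\psi$, with $\psi$ nonseparable, by $\mathcal O((C+(\mathbb E[S_k])_+)/k^2)$. The term $S_k$ depends on the iterates, and they conjectured that it is bounded. We remove this term whenever the separability defect of $\psi$ at some scale $\tau$ is at most a fraction $\rho<1$ of its Bregman distance to a solution. With $N$ blocks and one parameter of the method rescaled by $\tau$, the rate is $4N^2C/(\sigma^2k^2)$, where $\sigma=\tau(1-\rho)$. It contains no Lipschitz constant of $\psi$ or $\nabla\psi$, and it covers $\|Ax-b\|^p$ for all $p>1$ and injective $A$. For the unmodified method we prove the conjecture for every regularizer $M\|x\|^p$ with $p\ge2$, and we disprove it in general. Finally, for $\sigma\le1/4$, no randomized method based on block proximal steps can improve the factor $N^2/\sigma^2$ by more than an absolute constant.**

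## I. INTRODUCTION

This paper concerns accelerated coordinate methods for the problem

$$F^*=\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x).\tag{1}$$

The variable is split into $N$ blocks. Both terms are convex, and $f$ is smooth along each block. The term $\psi$ may be nonsmooth and may couple the blocks. It is accessed only through its proximal operator along one block at a time. For blocks of size one this is a scalar problem, even when the full proximal operator is expensive.

**State of the art.** Random coordinate descent can be accelerated to $\mathcal O(N^2/k^2)$ when $\psi=0$ [10] or $\psi$ is separable [5], [7]. A coupling term with Lipschitz gradient can be moved into $f$, but its Lipschitz constants then enter the stepsizes and the rate. For quadratic $f$ and nonseparable $\psi$, the rates $\mathcal O(1/k^{3/2})$ [1] and $\mathcal O(1/k^2)$ [4] are known for methods built on the full proximal operator of $\psi$.

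With block proximal steps only, [3], [8] obtain $\mathcal O(1/k)$ for twice differentiable $\psi$, and faster rates under growth conditions. Their constants depend on the Hessian of $\psi$. The nonaccelerated rates of [6] assume a stable decomposition, which for disjoint blocks asks the nonsmooth term to satisfy $D_1\le0$, with $D_1$ defined in (4) below.

The closest work is that of Chorobura, Glineur and Necoara [2]. They apply the method APPROX of [5] to (1) and prove, for a coordinate-wise minimizer $x^\#$, that

$$\mathbb E[F(x_k)-F(x^\#)]\le\frac{4N^2}{(k-1+2N)^2}\Big[C^\#+\frac{(\mathbb E[S_k^\#])_+}{N^2}\Big].\tag{2}$$

Here $C^\#$ depends on the initial gap and distance, and $S_k^\#$ is a weighted sum of separability defects along the iterates. They conjecture that $S_k^\#$ is bounded, so that the rate is $\mathcal O(1/k^2)$.

**Contributions.** We replace (2) by an a priori bound and settle the conjecture.

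(i) Under a condition on $\psi$ with parameters $\tau\in(0,1]$ and $\rho\in[0,1)$, APPROX with $N$ replaced by $N/\tau$ in its coefficients has expected error at most $4N^2C/(\sigma^2k^2)$, where $\sigma=\tau(1-\rho)$ (Theorem 1). The cost of an iteration is unchanged.

(ii) The condition holds for any separable function plus any nonnegative combination of terms $\|Ax-b\|^p$ with $p>1$ and $A$ injective. The parameters do not depend on the weights. For cubic regularization the unmodified method has expected error at most $16N^2C/(k-1+2N)^2$ (Corollary 1).

(iii) The conjecture holds for the unmodified method when $\psi$ is a separable function plus either $M\|x\|^p$ with $p\ge2$ or a smooth strongly convex function (Theorem 2 and Corollary 2).

(iv) Some condition on $\psi$ is necessary. The conjecture fails on every sample path for a convex polynomial in two variables (Theorem 3). Moreover, for $\sigma\le1/4$, the factor $N^2/\sigma^2$ in (i) has the optimal order among all randomized block proximal methods (Theorem 4).

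## II. PRELIMINARIES

We use the block notation of [2]. The columns of the identity matrix are partitioned into matrices $U_i\in\mathbb R^{n\times n_i}$, $i=1:N$, and $x^{(i)}=U_i^Tx$. Our standing hypotheses are the following.

*Assumption 1:*

A.1. There are $L_i>0$ with $\|U_i^T(\nabla f(x+U_id)-\nabla f(x))\|\le L_i\|d\|$ for all $x$, $d$, $i$.

A.2. Problem (1) has a solution $x^*$.

A.3. The function $f$ is convex, and $\psi$ is proper, closed and convex.

A.4. The proximal operator of $d\mapsto\psi(z+U_id)$ is available for all $z\in\operatorname{dom}\psi$ and all $i$.

Write $\|x\|_L^2=\sum_iL_i\|x^{(i)}\|^2$. From A.1,

$$f(x+U_id)\le f(x)+\langle U_i^T\nabla f(x),d\rangle+\tfrac{L_i}2\|d\|^2.\tag{3}$$

A coordinate-wise minimizer is a point of $\operatorname{dom}\psi$ at which $F$ cannot be decreased by changing a single block.

*Definition 1:* For $\tau\in(0,1]$ and $z,x\in\operatorname{dom}\psi$, the defect of $\psi$ at scale $\tau$ is

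$$D_\tau(z,x)=\frac1\tau\sum_{i=1}^N\Big[\psi\big(z+\tau U_i(x-z)^{(i)}\big)-\psi(z)\Big]+\psi(z)-\psi(x).\tag{4}$$

The defect used in [2] is $D_1$. The defect is linear in $\psi$ and vanishes for affine $\psi$. By convexity it is nondecreasing in $\tau$. In particular, $D_\tau\le D_1=0$ for separable $\psi$.

We compare the defect with the Bregman distance

$$\varphi(z)=\psi(z)-\psi(x^*)+\langle\nabla f(x^*),z-x^*\rangle,\tag{5}$$

which is nonnegative because $-\nabla f(x^*)\in\partial\psi(x^*)$.

*Assumption 2:* For some $\tau\in(0,1]$ and $\rho\in[0,1)$,

$$D_\tau(z,x^*)\le\rho\,\varphi(z)\qquad\forall z\in\operatorname{dom}\psi.\tag{6}$$

With $\sigma=\tau(1-\rho)$, this is equivalent to

$$\sum_{i=1}^N\Big[\varphi\big(z+\tau U_i(x^*-z)^{(i)}\big)-\varphi(z)\Big]\le-\sigma\varphi(z).\tag{7}$$

Section IV gives classes for which $\tau$ and $\rho$ are known without any information on $f$ or $x^*$.

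## III. ALGORITHM APPROX($\tau$)

The method below differs from that of [2], [5] only in using $m=N/\tau$ in place of $N$. For $\tau=1$ it is APPROX itself.

**Algorithm 1** APPROX($\tau$)

Given $x_0\in\operatorname{dom}\psi$, set $z_0=x_0$, $m=N/\tau$ and $\theta_0=1/m$. For $k\ge0$:

1. Set $y_k=(1-\theta_k)x_k+\theta_kz_k$.
2. Draw $i_k$ uniformly from $\{1,\dots,N\}$, independently of the past.
3. Set $z_{k+1}=z_k+U_{i_k}\arg\min_dQ_{i_k}(d)$, where
$$Q_i(d)=\langle U_i^T\nabla f(y_k),d\rangle+\tfrac{m\theta_kL_i}2\|d\|^2+\psi(z_k+U_id)-\psi(z_k).$$
4. Set $x_{k+1}=y_k+m\theta_k(z_{k+1}-z_k)$ and $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$.

Put $g_k=\nabla f(y_k)$ and $a_k=1/\theta_k$. Then

$$a_0=m,\qquad a_{k+1}^2-a_{k+1}=a_k^2,\qquad\tfrac12\le a_{k+1}-a_k\le1,\tag{8}$$

where the bounds follow from $a_{k+1}-a_k=a_{k+1}/(a_{k+1}+a_k)$. Define $\hat F_k=f(x_k)+\Psi_k$, where $\Psi_0=\psi(x_0)$ and

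$$\Psi_{k+1}=(1-\theta_k)\Psi_k+\theta_k\psi(z_k)+m\theta_k\big(\psi(z_{k+1})-\psi(z_k)\big).\tag{9}$$

The first lemma is [5, Lemma 2] with $m$ in place of $N$.

*Lemma 1:* The point $x_k$ is a convex combination of $z_0,\dots,z_k$, and $\hat F_k\ge F(x_k)$.

*Proof:* The pair $(x_k,z_k)$ obeys the same linear recursion (9) as $(\Psi_k,\psi(z_k))$. Hence $x_k=\sum_l\gamma_k^lz_l$ and $\Psi_k=\sum_l\gamma_k^l\psi(z_l)$, with common coefficients that sum to one. We have $\gamma_0^0=m\theta_0$ and $\gamma_k^k=m\theta_{k-1}\ge m\theta_k$ for $k\ge1$. In passing from $k$ to $k+1$, the only coefficient that could become negative is

$$\gamma_{k+1}^k=(1-\theta_k)\gamma_k^k-(m-1)\theta_k\ge\theta_k(1-m\theta_k)\ge0.$$

Jensen's inequality now gives $\Psi_k\ge\psi(x_k)$. ∎

The second lemma follows [2], [5], except that the proximal step is compared with a shortened move toward $x$. Such comparison points are standard in nonaccelerated analyses [6], [12].

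*Lemma 2:* Under Assumption 1,

$$\hat F_{k+1}\le(1-\theta_k)\hat F_k+\theta_k\big(f(y_k)+\langle g_k,z_k-y_k\rangle+\psi(z_k)\big)+m\theta_k\min Q_{i_k}.\tag{10}$$

Moreover, for every $x\in\operatorname{dom}\psi$,

$$\begin{aligned}&\mathbb E_{i_k}\Big[a_k^2(\hat F_{k+1}-F(x))+\tfrac{mN}2\|z_{k+1}-x\|_L^2\Big]\\&\qquad\le(a_k^2-a_k)(\hat F_k-F(x))+\tfrac{mN}2\|z_k-x\|_L^2+a_kD_\tau(z_k,x).\end{aligned}\tag{11}$$

*Proof:* Adding (3) at $y_k$ to (9) gives

$$\hat F_{k+1}\le f(y_k)+(1-\theta_k)\Psi_k+\theta_k\psi(z_k)+m\theta_k\min Q_{i_k}.$$

By step 1 and convexity, $f(y_k)\le(1-\theta_k)f(x_k)+\theta_k(f(y_k)+\langle g_k,z_k-y_k\rangle)$. This proves (10).

Let $u=x-z_k$, $\lambda_i=m\theta_kL_i$ and $d_i=\arg\min Q_i$. The optimality condition for $d_i$, tested at $\tau u^{(i)}$, reads

$$\psi(z_k+U_id_i)\le\psi(z_k+\tau U_iu^{(i)})+\langle g_k^{(i)}+\lambda_id_i,\tau u^{(i)}-d_i\rangle.$$

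Since $\tau\le1$,

$$\tau\langle d_i,u^{(i)}\rangle-\tfrac12\|d_i\|^2\le\tfrac\tau2\big(\|u^{(i)}\|^2-\|u^{(i)}-d_i\|^2\big).$$

Therefore

$$Q_i(d_i)\le\tau\langle g_k^{(i)},u^{(i)}\rangle+\psi(z_k+\tau U_iu^{(i)})-\psi(z_k)+\tfrac{\tau\lambda_i}2\big(\|u^{(i)}\|^2-\|u^{(i)}-d_i\|^2\big).$$

Averaging over $i$ and using $m\tau=N$, we get

$$\begin{aligned}m\,\mathbb E_{i_k}[\min Q_{i_k}]\le{}&\langle g_k,x-z_k\rangle+\psi(x)-\psi(z_k)+D_\tau(z_k,x)\\&+\tfrac{mN\theta_k}2\big(\|z_k-x\|_L^2-\mathbb E_{i_k}\|z_{k+1}-x\|_L^2\big).\end{aligned}$$

Insert this into (10), use $f(y_k)+\langle g_k,x-y_k\rangle\le f(x)$, and multiply by $a_k^2$. ∎

Define

$$C=F(x_0)-F^*+\frac\tau2\|x_0-x^*\|_L^2,\qquad S_k=\sum_{j=0}^{k-1}\frac{D_\tau(z_j,x^*)}{\theta_j}.$$

For $\tau=1$, $S_k$ is the term $S_k^\#$ of (2) at $x^\#=x^*$. Summing (11) at $x=x^*$ and using (8) and Lemma 1 gives

$$\mathbb E[F(x_k)-F^*]\le\frac{4\,(m^2C+\mathbb E[S_k])}{(k-1+2m)^2}.\tag{12}$$

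This summation does not exploit the fact that $\Psi_k$ contains a weighted sum of the past values $\psi(z_j)$. Our main theorem uses that sum to control $S_k$.

*Theorem 1:* Let Assumptions 1 and 2 hold. Then APPROX($\tau$) satisfies, for all $k\ge1$,

$$\mathbb E[F(x_k)-F^*]\le\frac{4N^2\,C}{\tau^2(1-\rho)^2\,(k-1+2N/\tau)^2}.\tag{13}$$

Moreover, $\mathbb E[S_k]\le\big((1-\rho)^{-2}-1\big)m^2C$ and $\mathbb E[\sup_k|S_k|]<\infty$.

*Proof:* Replace $\psi$ by $\varphi$ and $f$ by $f-f(x^*)-\langle\nabla f(x^*),\cdot-x^*\rangle$. The iterates, the defect and $F-F^*$ do not change. After this normalization, $f\ge0$, $\psi=\varphi\ge0$ and $F^*=0$. Set

$$\varphi_k=\mathbb E[\varphi(z_k)],\qquad w_k=\mathbb E\Big[(a_k^2-a_k)f(x_k)+\tfrac{mN}2\|z_k-x^*\|_L^2\Big].$$

Both are nonnegative, and $w_0+m^2\varphi_0\le m^2C$. By (9),

$$a_k^2\Psi_{k+1}-(a_k^2-a_k)\Psi_k=a_k\varphi(z_k)+ma_k\big(\varphi(z_{k+1})-\varphi(z_k)\big).$$

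Subtract this identity from (11) at $x=x^*$, take expectations, and use (6) and (8):

$$w_{k+1}+ma_k(\varphi_{k+1}-\varphi_k)+(1-\rho)a_k\varphi_k\le w_k.\tag{14}$$

We sum (14) twice. First divide it by $a_k$. Since $w_{k+1}/a_k\ge w_{k+1}/a_{k+1}$, the sum telescopes:

$$(1-\rho)\sum_{k\ge0}\varphi_k\le\frac{w_0}m+m\varphi_0\le mC.$$

Now sum (14) as it stands. Summation by parts and $a_k-a_{k-1}\le1$ give

$$(1-\rho)\sum_{k\ge0}a_k\varphi_k\le w_0+m^2\varphi_0+m\sum_{k\ge1}(a_k-a_{k-1})\varphi_k\le\frac{2-\rho}{1-\rho}\,m^2C.$$

By (6),

$$\mathbb E[S_k]\le\rho\sum_{j\ge0}a_j\varphi_j\le\frac{\rho(2-\rho)}{(1-\rho)^2}\,m^2C=\Big(\frac1{(1-\rho)^2}-1\Big)m^2C,$$

and (12) yields (13). Finally, (4) and $\varphi\ge0$ imply $D_\tau(z,x^*)\ge-(m-1)\varphi(z)$. Hence $\mathbb E[\sup_k|S_k|]\le m\sum_ja_j\varphi_j<\infty$. ∎

The method does not move when started at a coordinate-wise minimizer. By (13), every coordinate-wise minimizer is therefore optimal under Assumption 2.

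The restriction $\rho<1$ cannot be relaxed. For $f=0$ and $\psi(x)=\|x\|_\infty$ on $\mathbb R^2$, inequality (6) holds with $\rho=1$, and the method stays at $(1,1)$ if started there.

The next theorem shows that under quadratic growth the method need not know the scale at which the defect becomes nonpositive. Its constant is not explicit. The proof views the late iterations as inexact generalized conditional gradient steps. The exact version of that method has rate $\mathcal O(1/k^2)$ for strongly convex $\psi$ [11].

*Theorem 2:* Let Assumption 1 hold. Suppose that, for some $\tau_0\in(0,1]$ and $\mu>0$,

$$D_{\tau_0}(z,x)\le0\quad\text{and}\quad\varphi(z)\ge\tfrac\mu2\|z-x^*\|^2\qquad\forall z,x\in\operatorname{dom}\psi.$$

Then the unmodified method ($\tau=1$) satisfies $\mathbb E[F(x_k)-F^*]=\mathcal O(1/k^2)$. If also $D_1(\cdot,x^*)\le\rho'\varphi$ for some finite $\rho'$, then $\mathbb E[\sup_k|S_k|]<\infty$.

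*Proof:* Normalize as in Theorem 1 and translate so that $x^*=0$. By [10, Lemma 2], $\nabla f$ is Lipschitz with constant $L_f=\sum_iL_i$. Let

$$\ell_k(z)=\langle g_k,z\rangle+\varphi(z),\qquad v_k\in\arg\min\ell_k,\qquad e_k=\ell_k(z_k)-\ell_k(v_k)\ge0.$$

The minimizer exists by quadratic growth. We have $\ell_k(v_k)\le\ell_k(0)=0$. Since $\min Q_{i_k}\le0$, it follows that $\ell_k(z_{k+1})\le\ell_k(z_k)\le e_k$. Young's inequality gives $|\langle g_k,z\rangle|\le\|g_k\|^2/\mu+\varphi(z)/2$, so

$$\tfrac\mu2\|z\|^2\le\varphi(z)\le2\ell_k(z)+\tfrac2\mu\|g_k\|^2\qquad\forall z\in\operatorname{dom}\psi.\tag{15}$$

Put $R_k=\hat F_k+e_k$. Below, $K$ denotes constants independent of $k$ and of the sample path, and $k$ exceeds a deterministic threshold.

By Lemma 1, $\|x_k\|^2\le2\hat F_k/\mu$. Also $\|g_k\|\le L_f(\|x_k\|+\theta_k\|z_k\|)$. As $\theta_k\to0$, inequality (15) at $z_k$ yields $\|z_k\|^2\le KR_k$. Using (15) and the update rules, we obtain in turn the same bound for $y_k$, $g_k$, $v_k$, $z_{k+1}$, $x_{k+1}$, $y_{k+1}$, $g_{k+1}$ and $v_{k+1}$. Since

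$$y_{k+1}-y_k=\theta_{k+1}(z_{k+1}-x_{k+1})+N\theta_k(z_{k+1}-z_k),$$

we also have $\|g_{k+1}-g_k\|\le K\theta_k\sqrt{R_k}$.

Comparing the proximal step with $d=\tau_0(v_k-z_k)^{(i_k)}$ and using $D_{\tau_0}(z_k,v_k)\le0$ gives

$$\mathbb E_{i_k}[\ell_k(z_{k+1})]\le\ell_k(z_k)-\tfrac{\tau_0}Ne_k+K\theta_kR_k.$$

Because $\ell_k(v_{k+1})\ge\ell_k(v_k)$,

$$e_{k+1}\le\ell_k(z_{k+1})-\ell_k(v_k)+\langle g_{k+1}-g_k,z_{k+1}-v_{k+1}\rangle.$$

Hence

$$\mathbb E_{i_k}[e_{k+1}]\le(1-\tau_0/N)e_k+K\theta_kR_k.\tag{16}$$

Convexity and smoothness of $f$ give $f(y_k)-\langle g_k,y_k\rangle\le-\|g_k\|^2/(2L_f)$. Thus (10) implies

$$\hat F_{k+1}\le(1-\theta_k)\hat F_k+\theta_ke_k-\tfrac{\theta_k}{2L_f}\|g_k\|^2.\tag{17}$$

Let $b=3N/\tau_0$ and $P_k=a_{k-1}^2\hat F_k+ba_{k-1}e_k$. Add $a_k^2$ times (17) to $ba_k$ times (16). Once $a_k\ge b(1+K)$, relations (8) give

$$\mathbb E_{i_k}[P_{k+1}]\le\Big(1+\frac{bK}{a_{k-1}^2}\Big)P_k-a_k\Big(e_k+\frac{\|g_k\|^2}{2L_f}\Big).$$

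Each $P_k$ takes finitely many values, and $\sum_ka_k^{-2}<\infty$. So $\mathbb E[P_k]$ is bounded, which proves the rate. Summing the last inequality also gives $\sum_ka_k\mathbb E[e_k+\|g_k\|^2]<\infty$. By (15), $\sum_ka_k\mathbb E[\varphi(z_k)]<\infty$, and the claim on $S_k$ follows as in Theorem 1. ∎

## IV. EXAMPLES

For a differentiable convex function $h$, let $B_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$, and let $D^h_\tau$ be its defect. We verify inequalities of the form

$$D_\tau^h(z,x)\le\rho\,B_h(z,x)\qquad\forall z,x\in\mathbb R^n.\tag{18}$$

Throughout this section $\psi_0$ is any proper closed convex separable function, such as an $\ell_1$ penalty or the indicator of a box.

*Lemma 3:* Let $\psi=\psi_0+\sum_jM_jh_j$, where $M_j\ge0$ and $h_j$ satisfies (18) with $(\tau_j,\rho_j)$, $\rho_j\in[0,1)$. Then Assumption 2 holds with $\tau=\min_j\tau_j$ and $\rho=\max_j\rho_j$, for every $f$ satisfying Assumption 1.

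*Proof:* Optimality gives $-\nabla(f+\sum_jM_jh_j)(x^*)\in\partial\psi_0(x^*)$. Hence $\varphi(z)\ge\sum_jM_jB_{h_j}(z,x^*)$. The claim follows because the defect is linear in the function, nondecreasing in $\tau$, and nonpositive for $\psi_0$. ∎

### A. Cubic regularization

Let $h(x)=\|x\|^p/p=\eta(\|x\|^2)$, where $\eta(r)=r^{p/2}/p$. For $p\ge2$, convexity of $\eta$ gives

$$B_h(z,x)\ge\tfrac12\|x\|^{p-2}\|z-x\|^2.\tag{19}$$

*Lemma 4:* For $2\le p<4$, the function $\|x\|^p/p$ satisfies (18) with $\tau=1$ and $\rho=(p-2)/2$.

*Proof:* Let $t_i=\|x^{(i)}\|^2-\|z^{(i)}\|^2$. Denote by $X_1,Z_1$ the norms of $x,z$ restricted to the blocks with $t_i\ge0$, and by $X_2,Z_2$ their norms on the other blocks. Then $X_1\ge Z_1$, $Z_2\ge X_2$, and

$$\delta^2:=(X_1-Z_1)^2+(Z_2-X_2)^2\le\|z-x\|^2.$$

The function $t\mapsto\eta(\|z\|^2+t)-\eta(\|z\|^2)$ is convex and vanishes at $0$. It is therefore superadditive on numbers of equal sign. Grouping the $t_i$ by sign, we get

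$$D_1^h(z,x)\le\eta(X_1^2+Z_2^2)+\eta(Z_1^2+X_2^2)-\eta(Z_1^2+Z_2^2)-\eta(X_1^2+X_2^2)=\tfrac{p-2}4J_{2-p/2},$$

where

$$J_\gamma=\int_{Z_1}^{X_1}\!\!\int_{X_2}^{Z_2}\frac{4uv}{(u^2+v^2)^\gamma}\,dv\,du.$$

For $\gamma=1$ the integrand is at most $2$, so $J_1\le\delta^2$. For $\gamma=0$,

$$J_0=(X_1^2-Z_1^2)(Z_2^2-X_2^2)=(X_1Z_2-X_2Z_1)^2-(X_1X_2-Z_1Z_2)^2.$$

Since $X_1Z_2-X_2Z_1=X_1(Z_2-X_2)+X_2(X_1-Z_1)$, the Cauchy–Schwarz inequality gives $J_0\le\|x\|^2\delta^2$. By Hölder's inequality, $J_\gamma\le J_0^{1-\gamma}J_1^\gamma$ for $\gamma\in[0,1]$. Thus $J_{2-p/2}\le\|x\|^{p-2}\delta^2$, and (19) completes the proof. ∎

Lemma 4 also applies to the subvector $x_G$ on any set $G$ of coordinates, with the induced blocks. With Lemma 3 and Theorem 1 it gives the following result, which covers both cubic test problems of [2].

*Corollary 1:* Let Assumption 1 hold with $\psi(x)=\psi_0(x)+\sum_jM_j\|x_{G_j}\|^3$, where $M_j\ge0$ and the groups $G_j$ may overlap. Then the unmodified method satisfies

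$$\mathbb E[S_k]\le3N^2C,\qquad\mathbb E[F(x_k)-F^*]\le\frac{16N^2C}{(k-1+2N)^2}.$$

### B. General powers and strongly convex terms

*Lemma 5:* Let $h(x)=\|Ax-b\|^p/p$ with $p>1$. Suppose $\kappa\ge1$ satisfies $\sum_i\|AU_iu^{(i)}\|^2\le\kappa\|Au\|^2$ for all $u$. (Such a $\kappa$ exists if $A$ is injective.) Then (18) holds with $\rho=0$ and

$$\tau=\frac1{8p^2\kappa}\quad(p\ge2),\qquad\tau=\Big(\frac{p-1}{12N\kappa}\Big)^{1/(p-1)}\quad(1<p<2).$$

*Proof:* Put $w=Az-b$, $v=A(x-z)$, $v_i=AU_i(x-z)^{(i)}$, $W=\|w\|$ and $V=\|v\|$. Let $\beta(\xi)$ be the remainder at $w+\xi$ of the linearization of $\|\cdot\|^p/p$ at $w$. Since $\sum_iv_i=v$,

$$D_\tau^h(z,x)=\frac1\tau\sum_i\beta(\tau v_i)-\beta(v).\tag{20}$$

We have $\|v_i\|\le\sqrt\kappa V$. At $\zeta\ne0$, the eigenvalues of the Hessian of $\|\cdot\|^p/p$ lie between $\|\zeta\|^{p-2}$ and $(p-1)\|\zeta\|^{p-2}$.

*Case $p\ge2$.* Taylor's formula gives

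$$\frac1\tau\sum_i\beta(\tau v_i)\le\frac{p-1}{16p^2}V^2\Big(W+\frac V{8p^2}\Big)^{p-2},\qquad\beta(v)\ge V^2\int_0^1(1-t)|W-tV|^{p-2}dt.$$

Suppose $V\le4W$. The first quantity is at most $V^2W^{p-2}/(16p)$, because $(1-1/p)e^{1/(2p)}\le1$. Restricting the integral to $[0,1/(4p)]$ and using $(1-1/p)^{p-2}\ge1/e$ shows that the second is at least $7V^2W^{p-2}/(32ep)$.

Suppose $V>4W$. The first quantity is at most $V^2(V/2)^{p-2}/64$. Restricting the integral to $[3/4,1]$ shows that the second is at least $V^2(V/2)^{p-2}/32$. In both cases (20) is nonpositive.

*Case $1<p<2$.* Let $\omega(t)=t^2(W+t)^{p-2}$, with $\omega(0)=0$. This function is increasing, and $\omega(\lambda t)\le\lambda^p\omega(t)$ for $\lambda\in[0,1]$. Taylor's formula gives $\beta(v)\ge\frac{p-1}2\omega(V)$.

We also have $\beta(\xi)\le6\omega(\|\xi\|)$. Indeed, for $0<\|\xi\|\le W$, concavity of $r^{p/2}$ gives $\beta(\xi)\le\frac12W^{p-2}\|\xi\|^2\le\omega(\|\xi\|)$. For $\|\xi\|>W$,

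$$\beta(\xi)\le(2\|\xi\|)^p/p+\|\xi\|^p\le3\|\xi\|^p\le6\omega(\|\xi\|).$$

Since $\tau\sqrt\kappa\le1$, the first term of (20) is at most $6N\kappa\tau^{p-1}\omega(V)=\frac{p-1}2\omega(V)$. ∎

Similarly, suppose $h$ is $\mu$-strongly convex and its gradient has block Lipschitz constants at most $\Lambda$. Then

$$D^h_\tau(z,x)=\frac1\tau\sum_iB_h\big(z+\tau U_i(x-z)^{(i)},z\big)-B_h(x,z)\le\frac{\tau\Lambda-\mu}2\|x-z\|^2,\tag{21}$$

so (18) holds with $\tau=\mu/\Lambda$ and $\rho=0$.

*Corollary 2:* Let Assumption 1 hold with $\psi=\psi_0+Mh$ and $M>0$. Suppose that $h(x)=\|x\|^p/p$ with $p\ge2$, or that $h$ is strongly convex with Lipschitz gradient. Then the unmodified method satisfies $\mathbb E[\sup_k|S_k|]<\infty$ and $\mathbb E[F(x_k)-F^*]=\mathcal O(1/k^2)$.

*Proof:* Recall that $\varphi\ge MB_h(\cdot,x^*)$. In the strongly convex case, this and (21) give all hypotheses of Theorem 2.

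Let $h=\|\cdot\|^p/p$. If $x^*=0$, all the numbers $t_i$ in the proof of Lemma 4 are nonpositive. Superadditivity, which holds for every $p\ge2$, then gives $D_1(z,0)\le0$, and Theorem 1 applies.

If $x^*\ne0$, then (19) and Lemma 5 give the first two hypotheses of Theorem 2. Let $V=\|z-x^*\|$. By (20) and the Hessian bound, $D_1^h(z,x^*)=\mathcal O(V^2+V^p)$. By (19) and the growth of $h$ at infinity, $B_h(z,x^*)\ge c(V^2+V^p)$ for some $c>0$. So the last hypothesis holds too. ∎

### C. $\ell_2$ regularization

Assumption 2 also allows nonsmooth coupling. Let $\psi=M\|x\|$ and $\|\nabla f(0)\|<M$, so that $x^*=0$. For $z\ne0$, concavity of the square root gives

$$\|z-\tau U_iz^{(i)}\|\le\|z\|-\frac{(2\tau-\tau^2)\|z^{(i)}\|^2}{2\|z\|}.$$

Hence $D_\tau(z,0)\le\tau M\|z\|/2$, while $\varphi(z)\ge(M-\|\nabla f(0)\|)\|z\|$. Theorem 1 applies for small $\tau$, and with $\tau=1$ if $\|\nabla f(0)\|<M/2$.

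The quadratic test problems of [2] with $\ell_2$ and TV regularization have nonoptimal coordinate-wise minimizers. No bound of the form (13) can hold for them from every starting point.

## V. LOWER BOUNDS

### A. The conjecture is false in general

Let $n=N=2$, $1<q<p$, and

$$f=0,\qquad\psi(x)=\tfrac1q|x^{(1)}-x^{(2)}|^q+\tfrac1p|x^{(1)}+x^{(2)}|^p.\tag{22}$$

The objective is differentiable and strictly convex, so $x^*=0$ is its only coordinate-wise minimizer.

*Theorem 3:* Let $\gamma=\frac{p-1}{q-1}$, $s_0=(4\gamma)^{-1/(\gamma-1)}$ and $x_0=(s_0/2,s_0/2)$. For all $\tau$, all $L_1,L_2>0$ and every sequence of indices, Algorithm 1 applied to (22) satisfies

$$F(x_k)-F^*\ge\tfrac1p\big(4\gamma(k+1)\big)^{-p(q-1)/(p-q)}.$$

For $(p,q)=(6,2)$ the exponent is $3/2$, and with $\tau=1$ we have $S_k\ge k^{3/2}/70$.

*Proof:* Write $s=z^{(1)}+z^{(2)}$, $t=z^{(1)}-z^{(2)}$ and $[r]^a=\operatorname{sign}(r)|r|^a$. We show that the conditions $0<s\le s_0$ and $|t|\le s^\gamma$ are preserved along $(z_k)$.

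By symmetry, suppose the first coordinate changes by $d$. Then $(s,t)$ becomes $(s+d,t+d)$, where

$$G(d)+\lambda d=0,\qquad G(d)=[t+d]^{q-1}+[s+d]^{p-1},\qquad\lambda>0.$$

The function $G$ is increasing and $G(0)\ge0$. Hence $d\le0$ and $G(d)\ge0$, and the latter means $t+d\ge-[s+d]^\gamma$. It follows that $d\ge-2s^\gamma\ge-s/(2\gamma)$, so $s+d>0$. Since $\gamma s^{\gamma-1}\le1$, convexity gives $(s+d)^\gamma\ge s^\gamma+d\ge t+d$. The conditions are therefore preserved.

Thus $s_k\ge s_{k+1}\ge s_k(1-\varepsilon)$, with $\varepsilon=2s_k^{\gamma-1}\le1/(2\gamma)$. From $(1-\varepsilon)^{1-\gamma}\le(1-\gamma\varepsilon)^{-1}\le1+2\gamma\varepsilon$ we obtain $s_{k+1}^{1-\gamma}\le s_k^{1-\gamma}+4\gamma$. Hence

$$s_k\ge\big(4\gamma(k+1)\big)^{-1/(\gamma-1)}.$$

By Lemma 1, $x_k^{(1)}+x_k^{(2)}\ge s_k$, which proves the first claim.

For $(p,q)=(6,2)$ we have $s^4\le1/20$ and $|t|\le s/20$. So

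$$D_1(z,0)\ge\frac{s^2-t^2}4-\frac{s^6}6\ge\frac{s^2}5.$$

Using $a_j\ge(j+1)/2$, we get $S_k\ge\sum_{j=1}^k\sqrt j/(10\sqrt{20})\ge k^{3/2}/70$. ∎

The exponent tends to $0$ as $q\to1$, so no fixed polynomial rate holds under Assumption 1 alone. It is the same exponent as in the upper bound for nonaccelerated methods in [6, Theorem 3.8(b)].

The choice $f=0$ is inessential. One can append to each block a coordinate, started at zero, on which $f$ is quadratic with curvature exactly $L_i$.

### B. The constant in Theorem 1 has the optimal order

A *block proximal method* knows $f$, the $L_i$ and $\operatorname{dom}\psi$, and may use randomness and unlimited computation. It learns about $\psi$ through calls $(z,i,g,\lambda)$ with $z\in\operatorname{dom}\psi$ and $\lambda>0$. A call returns the point

$$w=z+U_i\arg\min_d\big\{\langle g,d\rangle+\tfrac\lambda2\|d\|^2+\psi(z+U_id)\big\}$$

and the value $\psi(w)$.

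The proof below hides random directions in a maximum of affine functions, a technique from [9], [13]. The additional ingredient is a coupling of the blocks that satisfies (7) and still reveals the directions slowly.

*Theorem 4:* Let $N\ge2$, $k\ge1$, $\sigma=\tau(1-\rho)\le1/4$ and $r=\lceil k/\lfloor N/2\rfloor\rceil$. There are block sizes and constants $L_i$ with the following property. For every block proximal method making at most $k$ calls, some instance satisfying Assumptions 1 and 2 has $F(x_0)-F^*=1$ and $\|x_0-x^*\|_L\le1$, while the output $\hat x$ satisfies

$$\mathbb E[F(\hat x)-F^*]\ge\tfrac12\,256^{-\sigma r}.$$

*Proof: Step 1: the coupling.* For $b\in\mathbb R_+^N$ let

$$H(b)=\max_{I\subseteq\{1,\dots,N\}}\frac{2\sum_{i\in I}b_i}{N+|I|}.$$

This function is convex, nondecreasing and positively homogeneous, and $H(1,\dots,1)=1$. For $\alpha\ge0$,

$$H(b)\le\alpha\iff\sum_i(2b_i-\alpha)_+\le N\alpha,\tag{23}$$

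with equality on the right when $\alpha=H(b)$. We need three facts.

(a) If at least $N/2$ entries of $b$ are at least $\beta$, then $H(b)\ge2\beta/3$. This follows from the definition.

(b) Raising one entry to a value at most $H(b)/2$ does not change $H(b)$. This follows from (23).

(c) Let $b^{-i}$ be $b$ with entry $i$ set to zero. Then $\sum_i[H(b)-H(b^{-i})]\ge H(b)/2$.

To prove (c), let $\alpha=H(b)$, $c_i=(2b_i-\alpha)_+$ and $\alpha_i=\alpha-c_i/(2N)$. Since $\sum_ic_i=N\alpha$, we have $\alpha_i\ge0$ and

$$\sum_{j\ne i}(2b_j-\alpha_i)_+\le N\alpha-c_i+c_i/2=N\alpha_i.$$

By (23), $H(b^{-i})\le\alpha_i$. Summing over $i$ gives (c).

*Step 2: the instances.* Put $p=1/\sigma\ge4$, $T=r+1$, $R=2\sqrt T$ and $v_t=4^{-\sigma(t-1)}$. Each block consists of $T$ groups of $\nu$ coordinates. Let $e_{i,t}\in\mathbb R^{n_i}$ be supported on group $t$, where all entries of all these vectors are independent $\mathcal N(0,1/\nu)$. Define

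$$h_i(u)=\max\Big\{0,\ \max_{1\le t\le T}\big(v_t-\langle e_{i,t},u\rangle\big)\Big\},\qquad\psi(x)=H\big(h_1(x^{(1)})^p,\dots,h_N(x^{(N)})^p\big)^{4/p}$$

on $X=\{x:\|x^{(i)}\|\le R\ \forall i\}$, and set $\psi=+\infty$ outside $X$. The function $\psi^{1/4}$ is a maximum of weighted $\ell_p$ norms of nonnegative convex functions, so $\psi$ is convex.

Take $f=0$, $x_0=0$ and $L_i=1/(NR^2)$. Then $F(x_0)=1$. Call an instance *regular* if all $\|e_{i,t}\|\ge1/2$. For such an instance, the point $x^*$ with blocks $\sum_tv_te_{i,t}/\|e_{i,t}\|^2$ lies in $X$, and every $h_i$ vanishes there. Hence $F^*=0$, $\|x^*\|_L\le1$ and $\varphi=\psi$.

We check (7) for regular instances. Let $z\in X$ and $b_i=h_i(z^{(i)})^p$. The case $b=0$ is immediate, so let $b\neq0$. Move block $i$ a fraction $\tau$ toward $x^*$. By convexity of $h_i$, this multiplies $b_i$ by at most $(1-\tau)^p\le1/2$, since $p\tau\ge1$. The new value of $H$ is thus at most $\frac12(H(b)+H(b^{-i}))$. By (c), the $N$ decreases of $H$ add up to at least $H(b)/4$. By concavity of $\alpha\mapsto\alpha^{4/p}$, the decreases of $\psi$ add up to at least $\psi(z)/p=\sigma\psi(z)$, as required.

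*Step 3: a modified run.* We may assume that the method makes exactly $k$ calls and outputs a point of $X$. Split the calls into $r$ consecutive rounds of at most $\lfloor N/2\rfloor$ calls each.

In the modified run, a call on block $i$ in round $s$ is answered with the pieces $t>s$ omitted from $h_i$. The other $h_j$ are unchanged. Let $w_1,\dots,w_k$ be the returned points and $w_{k+1}$ the output. Say that $e_{i,t}$ is *hidden* strictly before the first call on block $i$ in a round $s\ge t$. In particular, $e_{i,T}$ is hidden throughout, including at the output.

Fix $e=e_{i,t}$, and condition on the other vectors and on the randomness of the method. Consider a call $l$ at which $e$ is hidden. If the call is on block $i$, the answer does not involve $e$. Otherwise $w_l^{(i)}$ is block $i$ of the query point, and the answer involves $e$ only through $\langle e,w_l^{(i)}\rangle$. So, as long as $e$ is hidden, each $w_l^{(i)}$ is a function of the earlier numbers $\langle e,w_{l'}^{(i)}\rangle$, $l'<l$.

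Apply Gram–Schmidt to the parts of these vectors in group $t$. This gives at most $k+1$ adaptively chosen orthonormal vectors, and the inner product of $e$ with each of them is conditionally $\mathcal N(0,1/\nu)$. The projection of $e$ onto their span thus has mean squared norm at most $(k+1)/\nu$. By Markov's inequality, for $\delta>0$,

$$\mathbb P\big(|\langle e,w_l^{(i)}\rangle|>\delta\text{ for some }l\text{ at which }e\text{ is hidden}\big)\le\frac{R^2(k+1)}{\nu\delta^2}.$$

Since $v_{s+1}^p=v_s^p/4$, we can choose $\delta\in(0,v_T)$ so small that

$$(v_{s+1}+\delta)^p\le\tfrac13(v_s-\delta)^p\quad(s=1:r),\qquad(v_T-\delta)^4\ge\tfrac34v_T^4.$$

Let $\mathcal E$ be the event that the instance is regular and all these hidden inner products are at most $\delta$ in absolute value. For large $\nu$, a union bound gives $\mathbb P(\mathcal E)\ge2/3$.

*Step 4: the two runs agree on $\mathcal E$.* Consider a call on block $i$ in round $s$, with modified answer $w$. Let $b$ be the argument of $H$ at $w$ in the truncated function.

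At least $N/2$ blocks $j\ne i$ have not been called in this round. For them $e_{j,s}$ is hidden, so $b_j\ge(v_s-\delta)^p$. By (a), $H(b)\ge\frac23(v_s-\delta)^p$.

Each omitted piece of $h_i$ is at most $v_{s+1}+\delta$ at $w$, and $(v_{s+1}+\delta)^p\le H(b)/2$. By (b), restoring these pieces does not change the value at $w$. Since $\psi$ dominates the truncated function everywhere, $w$ is also the true answer. By induction the two runs coincide on $\mathcal E$.

At the output all $e_{i,T}$ are hidden. On $\mathcal E$ we therefore have

$$F(\hat x)\ge(v_T-\delta)^4\ge\tfrac34\,256^{-\sigma r}.$$

Averaging over the vectors $e_{i,t}$ yields a regular instance with the stated expected error. ∎

Take $r=\lfloor1/(4\sigma)\rfloor$ and $k=r\lfloor N/2\rfloor\ge N/(24\sigma)$. The expected error is then at least $1/8$, while $C\le3/2$. Hence any guarantee $\mathbb E[F(x_k)-F^*]\le KC/k^2$ that holds for all $k$ and all block sizes under Assumptions 1 and 2 requires $K\ge cN^2/\sigma^2$, with an absolute constant $c>0$. Theorem 1 gives $K=4N^2/\sigma^2$.

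Letting $\sigma\to0$ with $k$ fixed shows more. Under Assumption 1 alone, no block proximal method has an error bound that tends to zero and depends only on $k$, $N$ and $C$. This is so even when every coordinate-wise minimizer is optimal.

## VI. CONCLUSIONS

The conjecture of [2] is false in general, and without a further condition on $\psi$ no other block proximal method can restore a dimension-free rate. Under Assumption 2, the iterate-dependent term in (2) can be removed. The resulting constant has the optimal order, and the unmodified method is accelerated for every regularizer $M\|x\|^p$ with $p\ge2$.

Some questions remain open. Theorem 4 uses large blocks, and it does not show that the coefficient of $\|x_0-x^*\|_L^2$ in (13) is optimal on its own. Our upper bounds also do not cover $M\|x\|$ with a nonzero solution, or TV regularization.

## REFERENCES

[1] A. Aberdam and A. Beck, *An accelerated coordinate gradient descent algorithm for non-separable composite optimization*, J. Optim. Theory Appl., 193: 219–246, 2022.

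[2] F. Chorobura, F. Glineur and I. Necoara, *Can random proximal coordinate descent be accelerated on nonseparable convex composite minimization problems?*, European Control Conference, 2023.

[3] F. Chorobura and I. Necoara, *Random coordinate descent methods for nonseparable composite optimization*, arXiv:2203.14368, 2022.

[4] F. Chorobura and I. Necoara, *Coordinate descent methods beyond smoothness and separability*, arXiv:2401.04640, 2024.

[5] O. Fercoq and P. Richtárik, *Accelerated, parallel and proximal coordinate descent*, SIAM J. Optim., 25(4): 1997–2023, 2015.

[6] B. Jiang, J. Park and J. Xu, *Randomized subspace correction methods for convex optimization*, arXiv:2507.01415, 2025.

[7] Q. Lin, Z. Lu and L. Xiao, *An accelerated proximal coordinate gradient method and its application to regularized empirical risk minimization*, arXiv:1407.1296, 2014.

[8] I. Necoara and F. Chorobura, *Efficiency of stochastic coordinate proximal gradient methods on nonseparable composite optimization*, Math. Oper. Res., doi: 10.1287/moor.2023.0044, 2025.

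[9] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10(4): 451–463, 1994.

[10] Yu. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22(2): 341–362, 2012.

[11] Yu. Nesterov, *Complexity bounds for primal-dual methods minimizing the model of objective function*, Math. Program., 171: 311–330, 2018.

[12] P. Richtárik and M. Takáč, *Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function*, Math. Program., 144: 1–38, 2014.

[13] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems 29, 2016.
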